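# A SHORT PROOF OF VARIANCE REDUCTION IN UNIVARIATE LOCAL LINEAR SMOOTHING

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of the theorem of Cheng, Peng and Wu on the unconditional bias and variance of their variance reduced local linear estimator. An elementary lower bound on the random denominator shows that the weights of the estimator can be replaced by kernel weights. The bias and the variance are then read off from a single combined kernel. We assume a symmetric density kernel with compact support, square integrable for the variance formula, and a bandwidth with $h\to0$ and $nh\to\infty$. At the point of estimation, the regression function is twice differentiable, the design density is positive and continuous, and the conditional variance is continuous.

**1. Introduction.** Cheng, Peng and Wu [3] showed that quadratic interpolation of a local linear estimator at three nearby points preserves the leading bias and can lower the leading variance. Their main result, Theorem 1 of [3], concerns unconditional moments, and this is where its difficulty lies. The denominator of the local linear estimator is random and can be close to zero, so convergence in probability is not enough. Indeed, the variance can be infinite unless the estimator is modified; see Seifert and Gasser [9]. The theorem therefore uses the modification of Fan [4], who added $n^{-2}$ to the denominator. Hall and Marron [7] studied how large such an added term should be.

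The proof in [3], together with the moment calculus of [4] on which it rests, is the closest earlier work. It uses three expansions that are stated in [3] without proof: one of the reciprocal denominator in $L^4$, one of the bias numerator in $L^4$, and one of a sum of products of weights belonging to two different points. These are combined to expand the covariance of two local linear estimators. Cheng and Peng [2] treated the multivariate problem, but for moments conditional on the design.

The proof below replaces all of these steps by one lemma on the weights at a single point, which is proved in full. It is simpler in three ways. First, the denominator is controlled by the deterministic inequality $\Delta\ge s_0\lambda$ in (5.3), and its reciprocal is never expanded. Second, no moment above the second of any kernel average is used, so unbounded kernels are covered. Third, weights add linearly, so no product of two random ratios has to be analyzed. The same proof yields Theorem 2 of [3], and it needs no Hölder condition on the design density.

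Several ingredients are standard. Approximating local polynomial weights by an equivalent kernel is described by Ruppert and Wand [8] and Fan and Gijbels [5]. Tsybakov [10] bounds the weights through the smallest eigenvalue of the local design matrix. Gaïffas [6] and Audibert and Tsybakov [1], among others, discard an exponentially rare set of bad designs by concentration of that matrix. Here inequality (5.3) reduces that step to Chernoff's lower tail argument for two sums of nonnegative scalars.

Section 2 defines the estimators. Section 3 states the theorem and Section 4 applies it to the other estimators of [3]. Section 5 contains all the proofs, which use no result from the works cited.

## 2. Methodology.

2.1. *Local linear regression.* Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $Y=m(X)+\sigma(X)\varepsilon$. The covariate $X$ has density $f$, and $\varepsilon$ is independent of $X$ with $\mathrm E\varepsilon=0$ and $\mathrm E\varepsilon^2=1$. For a kernel $K$ and a bandwidth $h$, put

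$$S_{n,l}(z)=\sum_{i=1}^n (z-X_i)^lK\Big(\frac{z-X_i}{h}\Big),\qquad T_{n,l}(z)=\sum_{i=1}^n (z-X_i)^lK\Big(\frac{z-X_i}{h}\Big)Y_i .$$

The version of the local linear estimator analyzed in [3, 4] is

$$\widehat m(z)=\frac{S_{n,2}(z)T_{n,0}(z)-S_{n,1}(z)T_{n,1}(z)}{S_{n,0}(z)S_{n,2}(z)-S_{n,1}(z)^2+n^{-2}}. \tag{2.1}$$

Write $\nu_{02}=\int K^2$ and $\mu_2=\int u^2K(u)\,du$. The latter appears as $\nu_{20}$ in the bias formulas of [3].

2.2. *Variance reduced estimators.* Fix finitely many real numbers $a_j$ and $t_j$, not depending on $n$, with

$$\sum_j a_j=1,\qquad \sum_j a_jt_j=\sum_j a_jt_j^2=0. \tag{2.2}$$

Define the combined estimator and the combined kernel by

$$\widetilde m(x)=\sum_j a_j\widehat m(x+t_jh),\qquad \widetilde K(u)=\sum_j a_jK(u-t_j).$$

When $K$ is a symmetric density, (2.2) gives

$$\int u^2\widetilde K(u)\,du=\sum_j a_j(\mu_2+t_j^2)=\mu_2. \tag{2.3}$$

The estimator $\widetilde m_q(x)$ of [3], with constants $\delta>0$ and $r\in(-1,1)$, is the case $t_j=(j-1-r)\delta$ and $a_j=A_j(r)$, $j=0,1,2$, where

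$$A_0(r)=r(r-1)/2,\qquad A_1(r)=1-r^2,\qquad A_2(r)=r(r+1)/2 .$$

These are the Lagrange polynomials for the nodes $-1,0,1$. Hence $\sum_jA_j(r)P(j-1)=P(r)$ for every polynomial $P$ of degree at most two. Taking $P(y)=(y-r)^l$, $l=0,1,2$, verifies (2.2).

**3. Theoretical results.** The point $x$ is fixed. Our conditions are implied by Assumptions $(C_K)$ and $(C_{m,f})$ of [3].

ASSUMPTION $(C_K)$. The kernel is an even probability density vanishing outside some interval $[-L,L]$.

ASSUMPTION $(C_x)$.

1. $m$ is twice differentiable at $x$;
2. $f$ is continuous at $x$ and $f(x)>0$;
3. $\sigma^2$ is continuous at $x$.

THEOREM 1. *Let $(C_K)$, $(C_x)$ and (2.2) hold, and let $h\to0$ and $nh\to\infty$. Then*

$$\mathrm E\{\widetilde m(x)\}-m(x)=\tfrac12m''(x)\mu_2h^2+o(h^2)+O\{(nh)^{-4}\}. \tag{3.1}$$

*If $\nu_{02}<\infty$, then also*

$$\operatorname{Var}\{\widetilde m(x)\}=\frac{\sigma^2(x)}{nhf(x)}\int\widetilde K^2+o\{h^4+(nh)^{-1}\}. \tag{3.2}$$

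For $\widetilde m_q(x)$, the substitution $u=-s-(1+r)\delta$ shows that $\int\widetilde K^2$ equals

$$\widetilde\nu_{02}=\int\Big\{\sum_{j=0}^2A_j(r)K(s+j\delta)\Big\}^2ds,$$

which is the constant in [3]. The remainder in (3.1) is $o\{h^2+(nh)^{-1/2}\}$. Thus Theorem 1 contains Theorem 1 of [3]. The size of the reduction is given by the following identity from [3], whose verification we include for completeness.

PROPOSITION 1. *If $\nu_{02}<\infty$, then $\widetilde\nu_{02}=\nu_{02}-r^2(1-r^2)C(\delta)$, where*

$$C(\delta)=\int\{K(u)-\tfrac12K(u+\delta)-\tfrac12K(u-\delta)\}^2\,du\ge0 .$$

REMARK 1. The condition $\nu_{02}<\infty$ is implicit in [3], because $\widetilde\nu_{02}$ is infinite without it. This is clear for $r=0$. Suppose that $r\ne0$ and $\widetilde\nu_{02}<\infty$. Since $A_0(r)\neq0$, square integrability of $K$ on $[b,\infty)$ implies square integrability on $[b-\delta,\infty)$. Starting from $b=L$, finitely many steps give $\nu_{02}<\infty$.

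**4. Generalizations and applications.** Theorem 1 allows any number of points and any fixed spacings. A single point $t_0=0$ gives the expansions of [4] for $\widehat m(x)$ under our assumptions. Three distinct points with their Lagrange coefficients give interpolation on an unequally spaced grid, as considered in Remark 2 of [3].

Condition (2.2) is also preserved by averaging. Let $\widetilde m_\pm(x)$ denote $\widetilde m_q(x)$ with $r=\pm1/\sqrt2$, the values that maximize $r^2(1-r^2)$, and let $\widetilde K_\pm$ be the corresponding combined kernels. The estimator recommended in [3] is $\widetilde m_a(x)=\{\widetilde m_+(x)+\widetilde m_-(x)\}/2$.

COROLLARY 1. *Let $(C_K)$ and $(C_x)$ hold, let $\delta>0$ be fixed, and let $h\to0$ and $nh\to\infty$. Then $\widetilde m_\pm(x)$ and $\widetilde m_a(x)$ satisfy (3.1). If $\nu_{02}<\infty$, they satisfy (3.2) with $\int\widetilde K^2$ equal to $\nu_{02}-C(\delta)/4$ and $\nu_{02}-C(\delta)/4-D(\delta)/2$, respectively, where*

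$$D(\delta)=\tfrac12\int(\widetilde K_+-\widetilde K_-)^2\ge0 .$$

This recovers Corollary 1, Theorem 2 and Proposition 2 of [3]. The coverage expansions in Section 3.2 of [3] are a separate problem and are not considered here.

**5. Proofs.** Put $N=nh$ and take $n$ sufficiently large throughout. Let $p=2$ if $\nu_{02}<\infty$ and $p=1$ otherwise, so that $\int K^p<\infty$. For a random variable $Z$, write $\|Z\|_q=(\mathrm E|Z|^q)^{1/q}$.

Fix a real number $t$, and define

$$U_i=\frac{X_i-x}{h}-t,\qquad \langle g\rangle=\frac1N\sum_{i=1}^n g(U_i).$$

The density of $U_i$ is $hf_n$, where $f_n(u)=f(x+th+uh)$ tends to $f(x)$ uniformly on bounded sets. If $q\in\{1,2\}$ and $g\in L^q(\mathbb R)$ has compact support, then

$$\Big\|\langle g\rangle-f(x)\int g\Big\|_q\to0. \tag{5.1}$$

For $q=2$ this holds because $\langle g\rangle$ has mean $\int gf_n$ and variance at most $N^{-1}\int g^2f_n$. For $q=1$, apply the case $q=2$ to $gI(|g|\le b)$. The rest of $g$ contributes at most $3f(x)\int_{|g|>b}|g|$, which tends to zero as $b\to\infty$.

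Let $s_l=\langle u^lK\rangle$ and $\Delta=s_0s_2-s_1^2$. Since $S_{n,l}(x+th)=N(-h)^ls_l$, definition (2.1) reads

$$\widehat m(x+th)=\sum_iW_iY_i,\qquad W_i=\frac{K(U_i)(s_2-s_1U_i)}{N(\Delta+N^{-4})}.$$

Summing gives

$$\sum_iW_i=\frac{\Delta}{\Delta+N^{-4}},\qquad \sum_iW_iU_i=0. \tag{5.2}$$

Note also that $|s_1|\le Ls_0$ and $s_2\le L^2s_0$.

LEMMA 1. *Let $d_i=W_i-K(U_i)/\{Nf(x)\}$. With the assumptions of Theorem 1:*

(a) $\|1-\sum_iW_i\|_2=O(N^{-4})$;

(b) $\|\sum_i|d_i|\,\|_p\to0$;

(c) $N\,\mathrm E\sum_id_i^2\to0$ *if $p=2$.*

PROOF. Let $g_\pm(u)=u^2K(u)I(\pm u>0)$ and $\lambda=\min\{\langle g_+\rangle,\langle g_-\rangle\}$. For every design,

$$\Delta\ge s_0\lambda,\qquad \sum_i|W_i|\le LN^2s_0 . \tag{5.3}$$

Both are trivial if $s_0=0$. Otherwise $\Delta=s_0\langle(u-\bar u)^2K\rangle$ with $\bar u=s_1/s_0$. We have $(u-\bar u)^2\ge u^2$ for all $u>0$ if $\bar u\le0$, and for all $u<0$ if $\bar u\ge0$. This proves the first inequality. For the second, expanding the square gives $\langle(s_2-s_1u)^2K\rangle=s_2\Delta$, so by the Cauchy–Schwarz inequality

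$$\sum_i|W_i|\le\frac{(s_0s_2\Delta)^{1/2}}{\Delta+N^{-4}}\le\frac{Ls_0}{(\Delta+N^{-4})^{1/2}}\le LN^2s_0 .$$

Next we show that $\lambda$ is rarely small. Put $c=\frac14f(x)\int(1-e^{-g_\pm})$, which is positive and, by symmetry, the same for both signs. Since $f_n\ge f(x)/2$ on $[-L,L]$,

$$\mathrm Ee^{-g_\pm(U_1)}=1-h\int(1-e^{-g_\pm})f_n\le e^{-2ch}.$$

Hence, for $k\in\{0,p\}$,

$$\mathrm E\{s_0^kI(\langle g_\pm\rangle<c)\}\le e^{cN}\,\mathrm E\Big\{s_0^k\prod_ie^{-g_\pm(U_i)}\Big\}\le e^{cN-2c(n-2)h}\,\mathrm Es_0^k .$$

For the last step, expand $s_0^k$ into nonnegative terms, each involving at most two of the $U_i$. Bound the exponential factors with those indices by 1, and use independence for the others. Now $\mathrm Es_0^k$ is bounded by (5.1), so the event $G=\{\lambda\ge c\}$ satisfies

$$P(G^c)+\mathrm E\{s_0^pI(G^c)\}=O(e^{-cN}). \tag{5.4}$$

On $G$, (5.3) gives $\Delta\ge cs_0\ge cs_2/L^2\ge c^2/L^2$. By (5.2),

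$$0\le1-\sum_iW_i\le L^2c^{-2}N^{-4}+I(G^c),$$

and (a) follows from (5.4).

For (b) and (c), set

$$\theta=I(G)\sup_{|u|\le L}\Big|\frac{s_2-s_1u}{\Delta+N^{-4}}-\frac1{f(x)}\Big|,\qquad \beta=\Big\{LN^2+\frac1{f(x)}\Big\}s_0I(G^c).$$

On $G$ we have $|d_i|\le\theta K(U_i)/N$. On $G^c$ we have $\sum_i|d_i|\le\beta$ by (5.3). Therefore

$$\sum_i|d_i|\le\theta s_0+\beta,\qquad N\sum_id_i^2\le\theta^2\langle K^2\rangle+N\beta^2 .$$

The terms in $\beta$ are negligible, since $\mathrm E\beta^p=O(N^{2p}e^{-cN})$ by (5.4).

The variable $\theta$ is at most $2L^2/c+1/f(x)$, because $|s_2-s_1u|\le2L^2s_0$ for $|u|\le L$ and $\Delta\ge cs_0$ on $G$. It tends to zero in probability, because $(s_0,s_1,s_2)\to f(x)(1,0,\mu_2)$ in probability by (5.1), and $\mu_2>0$. Thus, whenever $Z$ converges in $L^q$ to a constant $z$, bounded convergence gives

$$\|\theta Z\|_q\le\|\theta\|_\infty\|Z-z\|_q+|z|\,\|\theta\|_q\to0 .$$

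By (5.1), we may take $Z=s_0$ and $q=p$, which proves (b). If $p=2$, we may take $Z=\langle K^2\rangle$ and $q=1$, which proves (c) since $\theta$ is bounded. $\square$

PROOF OF THEOREM 1. Write $W_i(t)$ and $d_i(t)$ to show the dependence on $t$, and let $V_i=(X_i-x)/h$. Then $\widetilde m(x)=\sum_i\widetilde W_iY_i$, where

$$\widetilde W_i=\sum_ja_jW_i(t_j)=w_i+\widetilde d_i,\qquad w_i=\frac{\widetilde K(V_i)}{Nf(x)},\qquad \widetilde d_i=\sum_ja_jd_i(t_j).$$

By the triangle inequality, parts (b) and (c) of Lemma 1 hold for the $\widetilde d_i$. All these weights vanish unless $|V_i|\le L+\max_j|t_j|$. In that range,

$$m(X_i)=m(x)+hm'(x)V_i+h^2\{\tfrac12m''(x)V_i^2+o(1)\},\qquad \sigma^2(X_i)=\sigma^2(x)+o(1), \tag{5.5}$$

where the $o(1)$ terms are bounded by one nonrandom sequence tending to zero. In particular, (5.3) shows that $\widetilde m(x)$ has a finite $p$th moment.

Insert (5.5) into $M=\mathrm E\{\widetilde m(x)\mid X_1,\dots,X_n\}=\sum_i\widetilde W_im(X_i)$. By the second identity in (5.2), the linear part of (5.5) contributes

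$$\sum_ja_j\{m(x)+hm'(x)t_j\}\sum_iW_i(t_j).$$

By Lemma 1(a) and (2.2), this differs from $m(x)$ by $O(N^{-4})$ in $L^2$. The remaining part contributes $h^2$ times

$$\tfrac12m''(x)\sum_iw_iV_i^2+o(1)\sum_i|w_i|+O(1)\sum_i|\widetilde d_i| .$$

This converges in $L^p$ to $\frac12m''(x)\mu_2$, by (5.1) with $t=0$, (2.3) and Lemma 1(b). Hence

$$\big\|M-m(x)-\tfrac12m''(x)\mu_2h^2\big\|_p=o(h^2)+O(N^{-4}), \tag{5.6}$$

which proves (3.1).

Now let $p=2$. Conditioning on the design and using (5.5),

$$\operatorname{Var}\{\widetilde m(x)\}=\operatorname{Var}(M)+\{\sigma^2(x)+o(1)\}\,\mathrm E\sum_i\widetilde W_i^2 .$$

By (5.6), $\operatorname{Var}(M)=o(h^4)+O(N^{-8})$. By (5.1), $N\,\mathrm E\sum_iw_i^2\to f(x)^{-1}\int\widetilde K^2$. Lemma 1(c) and the triangle inequality show that $N\,\mathrm E\sum_i\widetilde W_i^2$ has the same limit. This proves (3.2). $\square$

PROOF OF PROPOSITION 1. Let $\gamma(a)=\int K(u)K(u+a\delta)\,du$, an even function of $a$ with $\gamma(0)=\nu_{02}$. Expanding the two squares gives

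$$C(\delta)=\tfrac32\gamma(0)-2\gamma(1)+\tfrac12\gamma(2),$$

$$\widetilde\nu_{02}=\gamma(0)\sum_jA_j^2+2A_1(A_0+A_2)\gamma(1)+2A_0A_2\gamma(2),$$

where $A_j=A_j(r)$. With $\rho=r^2(1-r^2)$, the three coefficients in the last line are $1-\frac32\rho$, $2\rho$ and $-\frac12\rho$. $\square$

PROOF OF COROLLARY 1. Theorem 1 applies to all three estimators, and Proposition 1 gives $\int\widetilde K_\pm^2=\nu_{02}-C(\delta)/4$. The combined kernel of $\widetilde m_a(x)$ is $(\widetilde K_++\widetilde K_-)/2$. By the parallelogram law, the integral of its square is $\nu_{02}-C(\delta)/4-D(\delta)/2$.

It remains to check that $D(\delta)$ agrees with the constant of the same name in [3]. We have $D(\delta)=\nu_{02}-C(\delta)/4-\int\widetilde K_+\widetilde K_-$ and $\widetilde K_-(u)=\widetilde K_+(-u)$. The coefficients of $\widetilde K_+$ are $(a_0,a_1,a_2)=(1-\sqrt2,\,2,\,1+\sqrt2)/4$, so

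$$\begin{aligned}\int\widetilde K_+\widetilde K_-&=\sum_{j,l}a_ja_l\,\gamma(j+l-2-\sqrt2)\\&=\tfrac1{16}\big\{(3-2\sqrt2)\gamma(2+\sqrt2)+4(1-\sqrt2)\gamma(1+\sqrt2)+2\gamma(\sqrt2)\\&\qquad\quad+4(1+\sqrt2)\gamma(\sqrt2-1)+(3+2\sqrt2)\gamma(2-\sqrt2)\big\}.\end{aligned}$$

This gives the expression in Theorem 2 of [3], where $\gamma(a)$ is written $C(a,\delta/2)$. $\square$
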